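# Robust High Dimensional Expectation Maximization When Every Sample Is Corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of a constant number of Gaussians in $\mathbb R^d$ with unknown weights, means and covariances, which differ from the standard Gaussian only on $s\le d$ unknown coordinates. An adversary overwrites an $\epsilon$ fraction of every column of the data matrix. It may choose different rows in different columns, so no sample need survive intact. For well-conditioned mixtures and any fixed $\gamma>0$, we give a polynomial-time algorithm, Repaired Expectation Maximization, that converges geometrically to error $O(\sqrt s\,\epsilon^{1-\gamma})$, both in the parameters and in total variation. It uses $\mathrm{poly}(s,\log d,1/\epsilon)$ samples, needs no initial estimate, and allows the components to overlap heavily. Every estimator has error $\Omega(\min\{1,\sqrt s\,\epsilon\})$, so the critical corruption level is $s^{-1/2+o(1)}$. Earlier guarantees for these mixtures require $\epsilon\lesssim1/s$, even if the relevant coordinates are given. The result also covers sparse mixtures of any fixed number of regressions.

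## 1 Introduction

The Expectation Maximization (EM) algorithm is the standard tool for fitting latent variable models. Balakrishnan et al. (2017) gave it a local finite sample theory, which Wang et al. (2015) carried over to sparse models. Wang, Guo, Li and Xu (2020) then made sparse gradient EM robust by trimming each coordinate of the gradient separately. Suppose the model is a symmetric mixture of two spherical Gaussians and an $\epsilon$ fraction of the samples is corrupted. From a good initial point, their algorithm has corruption error $\tilde O(\sqrt s\,\epsilon)$. They ask whether the initial point can be dispensed with, and whether more components can be handled.

When whole samples are corrupted, the factor $\sqrt s$ is not statistically necessary. Coordinate-wise trimming, however, never uses the fact that the outliers of different coordinates belong to the same samples. This suggests that $\sqrt s\,\epsilon$ is the right answer against a much stronger adversary, one who corrupts an $\epsilon$ fraction of *each coordinate*. This *cellwise* model (Alqallaf et al. 2009) is natural when $d$ is large, since faulty probes and sensors spoil single entries.

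The E-step is an obstacle, because it mixes the coordinates. Once $\epsilon>1/s$, every posterior probability and every sample gradient can be corrupted, and there is no clean majority for trimming to find. Methods that discard outlying samples fail for the same reason. We therefore ask: **can mixture models be learned efficiently, at the rate $\sqrt s\,\epsilon$, when every sample is corrupted?**

We show that they can, up to an arbitrarily small loss in the exponent of $\epsilon$. Our contributions are as follows.

1. For well-conditioned mixtures of $k$ Gaussians with unknown and unequal covariances, the $t$-th iterate of our algorithm has error $O((1-\lambda)^t+\sqrt s\,\epsilon^{1-\gamma})$, where $\lambda>0$ is a constant (Theorem 1). No initial point is needed, and the components only have to differ by an arbitrarily small constant. Every sample may have on the order of $s^{1/2-\gamma}$ corrupted entries among its relevant coordinates. To our knowledge, this is new already for $k=2$ and $s=d$.
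2. With no separation at all, any constant accuracy in total variation is attainable for the same range of $\epsilon$ (Theorem 2). The proof is a polynomial-time reduction from cellwise corruption to ordinary corruption.
3. An error of order $\min\{1,\sqrt s\,\epsilon\}$ is unavoidable near every mixture in the class (Theorem 3).

These results concern what is possible in polynomial time. The exponents in the running time and the sample size depend on $\gamma$ and on the conditioning. We do not optimize them, and we report no experiments. The proofs are in the Appendix.

## 2 Related Work

Liu and Moitra (2021, 2022) and Bakshi et al. (2022) learn Gaussian mixtures in polynomial time when a small fraction of the samples is corrupted. Under cellwise corruption their guarantees need $\epsilon d$ to be small, or $\epsilon s$ if the relevant coordinates are known. We call the algorithm of Bakshi et al. as a subroutine, on synthetic data. Our Lemma 11 is close in spirit to the observability results of Liu and Moitra (2022).

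Hubert et al. (2026) survey cellwise outliers. Guarantees are known for means (Liu et al. 2021), for sparse regression (Chen et al. 2013), and for the entries of a covariance matrix (Loh and Tan 2018). An entrywise error of $\epsilon$ only gives error $\epsilon s$ in the Frobenius norm, which is the norm that governs total variation. Cellwise robust fitting methods for mixtures have been proposed (Zaccaria et al. 2025; Rajpurohit et al. 2026), but we know of no error bounds for them against an adversary.

The closest work on the corruption model is that of Diakonikolas et al. (2025). They determine the optimal error for a single linear regression with identity covariance and find a threshold at $1/\sqrt d$. Our lower bound uses their coordinate-by-coordinate coupling. Their upper bound near the threshold rests on $\mathbb E[YX_j]=\beta_j$, which involves only two columns at a time. A general mixture offers no such identity.

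We also borrow several ideas.

- Projecting perturbed data onto a set with bounded moments appears in Zhu et al. (2022). Pittas and Pensia (2024) treat perturbations that are small in every direction.
- Sum-of-squares moment certificates come from Hopkins and Li (2018) and Kothari et al. (2018), and their sparse form from Diakonikolas et al. (2022). Odd powers are used to encode a dual norm in Diakonikolas et al. (2024).
- Refining a list of centers at shrinking radii is due to Charikar et al. (2017).
- Estimating a density by contrast with synthetic samples follows Gutmann and Hyvärinen (2010).
- Thresholding at a relaxed sparsity level follows Jain et al. (2014) and Wang et al. (2015).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For $u_1,\dots,u_n$, let $\mathbb E_nu_i=\frac1n\sum_iu_i$ and $|u|_b=(\mathbb E_n|u_i|^b)^{1/b}$. The function $\mathrm{clip}_\tau$ projects a number onto $[-\tau,\tau]$. We identify distributions with their densities and assume $d\ge3$.

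For $y\in\mathbb R^d$, put $\tilde y=(1,y)$, with coordinates indexed by $0,\dots,d$. The Gaussian sufficient statistic and its mean under $g=\mathcal N(\mu,\Sigma)$ are
$$Z(y)=\tilde y\tilde y^\top-I,\qquad \Gamma(g)=\mathbb E_gZ=\begin{pmatrix}0&\mu^\top\\ \mu&\Sigma+\mu\mu^\top-I\end{pmatrix}.$$
A symmetric matrix is *supported on* $S\subseteq[d]$ if it vanishes outside $(S\cup\{0\})^2$. It is *$s$-sparse* if this holds with $|S|\le s$. The hard thresholding operator $\mathrm{HT}_s$ finds the set $S$ of the $s$ rows of largest norm among rows $1,\dots,d$, and zeroes all entries outside $(S\cup\{0\})^2$.

**Definition 1 ($\kappa$-regular).** For $\kappa\ge1$, the Gaussian $\mathcal N(\mu,\Sigma)$ is $\kappa$-regular if $\|\mu\|\le\kappa$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Assumption 1.** The clean samples $y_1,\dots,y_n$ are i.i.d. from $p=\sum_{a=1}^kw_ag_a$. Each $w_a\ge1/\kappa$, and each $g_a=\mathcal N(\mu_a,\Sigma_a)$ is $\kappa$-regular. All $\Gamma_a=\Gamma(g_a)$ are supported on one unknown set $S$ of size $s$.

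**Assumption 2.** $\|\Gamma_a-\Gamma_b\|\ge1/\kappa$ for all $a\ne b$.

Here $\kappa$ is an arbitrary constant, and $k\le\kappa$. The choice $s=d$ imposes no sparsity. Components may be nearly identical. They may also be nearly disjoint, since $\|\Gamma_a-\Gamma_b\|$ can be of order $\sqrt s$. We denote the latent label of $y_i$ by $a(i)$ and put $N_i=Z(y_i)-\Gamma_{a(i)}$.

For an estimate $\hat p$ with $k$ components, $\mathrm{dist}(\hat p,p)$ is the minimum over relabelings of
$$\max_a\big(|\hat w_a-w_a|+\|\hat\mu_a-\mu_a\|+\|\hat\Sigma_a-\Sigma_a\|\big).$$
For mixtures of regular Gaussians, $\mathrm{TV}(\hat p,p)\le C\,\mathrm{dist}(\hat p,p)$ by Lemma 1(b) and Pinsker's inequality.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$, $\gamma$ and, in Theorem 2, the target accuracy.

Let $\bar s$ be a constant multiple of $s$, specified in Appendix B. A *test* is a symmetric matrix $M$ with $\|M\|\le1$ and at most $\bar s$ nonzero rows. Tests are the matrices that solve
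$$\zeta_j^2=\zeta_j,\qquad \sum_{j=0}^d\zeta_j\le\bar s,\qquad \zeta_jM_{jl}=M_{jl},\qquad\|M\|^2\le1.\tag{1}$$
We sometimes add variables and constraints to (1). For polynomials $f,f'$, we write $f\preceq f'$ if, modulo the equality constraints, $f'-f$ is a sum of squares multiplied by (possibly empty) products of inequality constraints. All degrees are bounded by a sufficiently large constant.

**Definition 2 (pseudo-test).** A pseudo-test is a linear functional $\tilde{\mathbb E}$ on polynomials of that degree such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\le\tilde{\mathbb E}f'$ whenever $f\preceq f'$. We let $\mathcal M$ be the set of all matrices $\tilde{\mathbb E}M$.

Every distribution on solutions of the constraints is a pseudo-test, and pseudo-tests satisfy the Cauchy–Schwarz inequality. They form a convex set described by a semidefinite program of polynomial size. As is customary, we use real arithmetic and ignore the exponentially small errors of convex solvers.

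**Definition 3 ($\epsilon$-cell-corrupted samples).** The vectors $z_1,\dots,z_n$ are $\epsilon$-cell-corrupted if $|\{i:z_{ij}\ne y_{ij}\}|\le\epsilon n$ for every $j\in[d]$. The adversary chooses them after seeing all the clean samples.

The model of Wang et al. (2020) is the special case in which all columns are corrupted in the same rows. The algorithm is given $k,s,\kappa,\gamma$ and $\epsilon>0$.

## 4 Repaired Expectation Maximization Algorithm

Since no sample can be trusted, we edit the samples instead of removing them. The edited data will not be close to the clean data in total variation. They will, however, nearly preserve the value of every sparse quadratic form, sample by sample. This suffices, because the log-likelihood ratio of two Gaussians is a quadratic form.

> **Algorithm 1** Repaired (Gradient) Expectation Maximization
>
> **Input:** $\epsilon$-cell-corrupted samples $z_1,\dots,z_n$.
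>
> 1. **Repair step:** compute $x_1,\dots,x_n$ satisfying (2).
> 2. **Locating step:** compute a crude reference mixture $q$.
> 3. **Regression step:** estimate $p/(p+q)$ by (4) and form a density $p^\sharp$.
> 4. **Initialization step:** fit a Gaussian mixture to synthetic samples from $p^\sharp$. Set $\theta^0=0$.
> 5. For $t=0,1,\dots$ and each $a\in[k]$:
>    - **E-step:** compute the gradient $\hat G_a(\theta^t)$ in (5).
>    - **Projection step:** let $\tilde G_a$ be its Euclidean projection onto $C_0R_t\mathcal M$.
>    - **M-step and thresholding step:** set $\theta^{t+1}_a=\mathrm{HT}_{s'}(\theta^t_a+\eta\tilde G_a)$.

We now specify the steps. Their constants are fixed in Appendix B.

**Repair step.** Let $m\ge4$ be a power of two with $3/m\le\gamma$. Let $\mathcal T$ be the set of symmetric order-$m$ tensors on $\mathbb R^{d+1}$ whose entrywise $\ell_1$ norm is at most $\bar s^{m/2}$ and whose square flattening is positive semidefinite with trace at most one. For a constant $K$, put
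$$\tau=K\epsilon^{-1/m},\qquad\epsilon'=3K\epsilon^{1-3/m},\qquad\rho=4K\epsilon'\sqrt{\bar s}\le C\sqrt s\,\epsilon^{1-\gamma}.$$
Find $x_1,\dots,x_n\in\mathbb R^d$ such that
$$|x_{\cdot j}-\mathrm{clip}_\tau(z_{\cdot j})|_{\frac m{m-2}}\le\epsilon'\quad(j\in[d]),\qquad \mathbb E_n\langle\mathsf T,\tilde x_i^{\otimes m}\rangle\le K^m\quad(\mathsf T\in\mathcal T).\tag{2}$$
The second derivative of $x\mapsto\langle\mathsf T,x^{\otimes m}\rangle$ in direction $h$ is a positive multiple of the quadratic form of the flattening at $x^{\otimes(m/2-1)}\otimes h$. Hence (2) is a convex program, and a semidefinite program serves as its separation oracle.

**Locating step.** Start from $\hat\Gamma_1=\dots=\hat\Gamma_k=0$ and $R=C\sqrt s$. Repeat the following $\lceil C\log(2s)\rceil$ times.

- Let $U$ be the span of the $\hat\Gamma_l$, and $P_U$ the orthogonal projection onto it. Let $\mathcal K_U$ be the set of arrays $(\tilde{\mathbb E}[\pi_iM])_{i\le n}$, over pseudo-tests with the added constraints $M\perp U$ and $\pi_i^2\le1$.
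- Let $(A_i)_i$ be the Euclidean projection of $(Z(x_i))_i$ onto $kR\,\mathcal K_U$. Put $H_i=A_i+P_UZ(x_i)$.
- Find $i_1,\dots,i_k$ minimizing $\mathbb E_n\min_l\|H_i-H_{i_l}\|$ by enumeration.
- Set $\hat\Gamma_l=\mathrm{HT}_{2s}(H_{i_l})$ and replace $R$ by $C(1+\sqrt R)$.

At the end, add $I$ to the lower right $d\times d$ block of $\hat\Gamma_l$ and clip the eigenvalues to $[1/\kappa,\kappa]$. Let $q_l$ be the centered Gaussian with this covariance, and let $q=\frac1k\sum_lq_l$.

**Regression step.** Now let $U$ be the span of the $\Gamma(q_l)$, with orthonormal basis $(U_j)$. Define at most $k^2$ bounded features
$$\psi_{lj}(y)=\mathrm{clip}_\Lambda\langle U_j,Z(y)-\Gamma(q_l)\rangle.$$
Introduce variables $h_1,\dots,h_n$, and variables $\xi_{\alpha t}$ for multi-indices $\alpha$ and integers $t\ge0$ with $|\alpha|+t\le T$. Put $u_i=\langle M,Z(x_i)\rangle+\rho h_i^{m-1}$. This polynomial stands in for the unobserved value $\langle M,Z(y_i)\rangle$. Add to (1) the constraints
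$$M\perp U,\qquad\xi_{\alpha t}^2\le1,\qquad\mathbb E_nh_i^m\le1,\qquad\mathbb E_nu_i^{2Tm}\le C_*.\tag{3}$$
A pseudo-test for this system defines a function $f$ and surrogate values $f_i$:
$$f(y)=B\sum_{\alpha,t}\psi(y)^\alpha\,\tilde{\mathbb E}\big[\xi_{\alpha t}\langle M,Z(y)\rangle^t\big],\qquad f_i=B\sum_{\alpha,t}\psi(x_i)^\alpha\,\tilde{\mathbb E}\big[\xi_{\alpha t}u_i^t\big].$$
Draw $y_1',\dots,y_n'$ from $q$ and solve the convex program
$$\min_{\tilde{\mathbb E}}\ \mathbb E_n(1-f_i)^2+\mathbb E_nf(y_i')^2.\tag{4}$$
Let $\varphi(v)=\min\{v_+/(1-v),B_1\}$ for $v<1$, and $\varphi(v)=B_1$ otherwise. Set $p^\sharp\propto q\,\varphi(f)$.

**Initialization step.** Sample from $p^\sharp$ by rejection and run the algorithm of Bakshi et al. (Lemma 4). This gives weights $\hat w_a$ and Gaussians $g_a'$. Let $\hat g_a$ be the Gaussian with $\Gamma(\hat g_a)=\mathrm{HT}_{2s}(\Gamma(g_a'))$. It is the product of a marginal of $g'_a$ with a standard Gaussian.

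**EM iterations.** Let $E_{00}$ be the matrix with a single $1$ in position $(0,0)$. For symmetric matrices $\theta=(\theta_1,\dots,\theta_k)$, put
$$\phi_a=Z-\Gamma(\hat g_a)+E_{00},\qquad p_{\theta,a}=\hat w_a\hat g_a\,e^{\langle\theta_a,\phi_a\rangle},\qquad r_a=\frac{p_{\theta,a}}{\sum_bp_{\theta,b}}.$$
The $Q$-function, with a Lagrange term for the total mass, is
$$Q_n(\theta';\theta)=\mathbb E_n\sum_ar_a(x_i)\log p_{\theta',a}(x_i)-\sum_a\int p_{\theta',a}.$$
Its gradient at $\theta'=\theta$ is
$$\hat G_a(\theta)=\mathbb E_n[r_a(x_i)\phi_a(x_i)]-\int p_{\theta,a}\phi_a.\tag{5}$$
We use the radii $R_t=\max\{(1-\lambda)^tr_0,\,C_1\rho\}$. The estimate $p^t$ is the mixture $\sum_ap_{\theta^t,a}$, normalized to have mass one.

**Theorem 1.** *For every $\kappa\ge1$ and $\gamma\in(0,\frac12)$ there are $c,C>0$ and $\lambda\in(0,1)$ with the following property. Suppose that Assumptions 1 and 2 hold and that*
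$$\sqrt s\,\epsilon^{1-\gamma}\le c,\qquad n\ge\Big(\frac{s\log d}{\epsilon}\Big)^C.\tag{6}$$
*Given $\epsilon$-cell-corrupted samples, with probability at least $0.9$ the iterates of Algorithm 1 satisfy, for all $t\ge0$,*
$$\mathrm{dist}(p^t,p)+\mathrm{TV}(p^t,p)\le\underbrace{C(1-\lambda)^t}_{\text{optimization error}}+\underbrace{C\sqrt s\,\epsilon^{1-\gamma}}_{\text{corruption error}}.$$
*Steps 1–4, and each iteration of step 5, take time $(nd)^C$.*

The first condition in (6) holds when $\epsilon$ is at most a small multiple of $s^{-1/2-\gamma}$. The second makes the sampling error smaller than the corruption error, and it allows $d\gg n$. After $O(\log(1/\epsilon))$ iterations the optimization error is negligible.

Assumption 2 is needed only for the rate and for identifying the parameters.

**Theorem 2.** *Fix $\kappa\ge1$, $\gamma\in(0,\frac12)$ and $\delta>0$. Suppose that Assumption 1 and (6) hold, with constants that also depend on $\delta$. Then, with probability at least $0.9$ and in time $(nd)^C$, steps 1–4 produce a mixture $\sum_a\hat w_ag_a'$ of at most $k$ Gaussians within total variation distance $\delta$ of $p$.*

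Both theorems are optimal in their dependence on the corruption, up to the arbitrarily small $\gamma$.

**Theorem 3.** *Let $p$ satisfy Assumption 1. Let $p^+$ be its translate by $b\,\mathbf 1_S/\sqrt s$, where $b=\min\{1,\epsilon\sqrt{s/\kappa}\}$. For every estimator based on $\epsilon$-cell-corrupted samples, there is an adversary such that, under one of $p$ and $p^+$, the error is at least $cb$ with probability at least $\frac12(1-se^{-\epsilon n/6})$. This holds for each of the losses $\mathrm{TV}$ and $\mathrm{dist}$.*

Some lower bound on the eigenvalues is necessary. A noiseless regression is a singular Gaussian, and distinct regression vectors give mutually singular laws. Diakonikolas et al. (2025, Theorem 1.5(c)) show that two such laws can be made indistinguishable already at $\epsilon=3/s$.

## 5 Implications for Some Specific Models

In this section (6) is in force, the weights are at least $1/\kappa$, and the algorithm runs for $C\log(1/\epsilon)$ iterations. Each conclusion holds with probability at least $0.9$, up to relabeling. Components may have different supports, since their union has size at most $ks$.

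### 5.1 Cell-Corrupted Gaussian Mixture Model

Given the label $a$, let $Y=\beta_a+\sigma V$, where $V\sim\mathcal N(0,I)$ and $\sigma$ is known. Applying Theorem 1 to $Y/\sigma$ gives the following.

**Corollary 1.** *If each $\beta_a$ is $s$-sparse, $\|\beta_a\|\le\kappa\sigma$, and $\|\beta_a-\beta_b\|\ge\sigma/\kappa$ for $a\neq b$, then $\max_a\|\hat\beta_a-\beta_a\|\le C\sigma\sqrt s\,\epsilon^{1-\gamma}$.*

Up to the factor $\epsilon^{-\gamma}$, this is the corruption term of Wang et al. (2020, Theorem 2). It now holds under cellwise corruption, for any fixed $k$, with no initial point, and at any constant signal-to-noise ratio. Their method uses far fewer samples and much less time.

### 5.2 Cell-Corrupted Mixture of Regressions Model

Given the label $a$, let $Y=\langle\beta_a,X\rangle+\sigma_aV$, where $X\sim\mathcal N(0,I)$ and $V\sim\mathcal N(0,1)$ are independent. Then $(X,Y)$ is a centered Gaussian with covariance $L_aL_a^\top$, where
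$$L_a=\begin{pmatrix}I&0\\ \beta_a^\top&\sigma_a\end{pmatrix}.$$
The vector $\beta_a$ is a block of this covariance. Under the conditions below, $L_a$ and $L_a^{-1}$ have bounded operator norm, so Theorem 1 applies.

**Corollary 2.** *Suppose that each $\beta_a$ is $s$-sparse, $\|\beta_a\|\le\kappa$, the unknown $\sigma_a$ lie in $[1/\kappa,\kappa]$, and $\|\beta_a-\beta_b\|\ge1/\kappa$ for $a\ne b$. If the response and every covariate are corrupted at rate $\epsilon$, then $\max_a\|\hat\beta_a-\beta_a\|\le C\sqrt s\,\epsilon^{1-\gamma}$.*

For two symmetric components and whole-sample corruption, the corresponding term of Wang et al. (2020, Theorem 3) is of order $s\epsilon\log(nd)$.

### 5.3 Mixtures with Missing Entries

A missing entry can be filled with zero and treated as corrupted. All our upper bounds therefore hold when an $\epsilon$ fraction of each column is missing, by a mechanism that may depend arbitrarily on the data and on the latent labels. This is incomparable with the missing covariates model of Wang et al. (2020), which allows a constant missing rate but requires independent missingness.

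## 6 Conclusion

Well-conditioned Gaussian mixtures can be learned in polynomial time when no sample is clean. The critical cellwise corruption level is $s^{-1/2+o(1)}$. Below it, gradient EM on repaired data nearly attains the optimal error $\sqrt s\,\epsilon$.

We leave three questions open. Can the bounds on the means and the weights be removed? Does the rate of Theorem 1 persist without Assumption 2? What is the least sample size for which a polynomial-time algorithm exists? Two of our lemmas use compactness, so our exponents are not explicit.

## References

Alqallaf F, Van Aelst S, Yohai V, Zamar R (2009) Propagation of outliers in multivariate data. Ann Statist 37.

Bakshi A, Diakonikolas I, Jia H, Kane D, Kothari P, Vempala S (2022) Robustly learning mixtures of $k$ arbitrary Gaussians. STOC. arXiv:2012.02119.

Balakrishnan S, Wainwright M, Yu B (2017) Statistical guarantees for the EM algorithm. Ann Statist 45.

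Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math Res Lett 8.

Charikar M, Steinhardt J, Valiant G (2017) Learning from untrusted data. STOC.

Chen Y, Caramanis C, Mannor S (2013) Robust sparse regression under adversarial corruption. ICML.

Diakonikolas I, Kane D, Karmalkar S, Pensia A, Pittas T (2022) Robust sparse mean estimation via sum of squares. arXiv:2206.03441.

Diakonikolas I, Hopkins S, Pensia A, Tiegel S (2024) SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

Diakonikolas I, Diakonikolas J, Kane D, Lee J, Pittas T (2025) Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

Gutmann M, Hyvärinen A (2010) Noise-contrastive estimation. AISTATS.

Hopkins S, Li J (2018) Mixture models, robustness, and sum of squares proofs. STOC.

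Hubert M, Raymaekers J, Rousseeuw P (2026) Cellwise outliers. arXiv:2604.14182.

Jain P, Tewari A, Kar P (2014) On iterative hard thresholding methods for high-dimensional M-estimation. NIPS.

Kothari P, Steinhardt J, Steurer D (2018) Robust moment estimation and improved clustering via sum of squares. STOC.

Liu A, Moitra A (2021) Settling the robust learnability of mixtures of Gaussians. STOC. arXiv:2011.03622.

Liu A, Moitra A (2022) Learning GMMs with nearly optimal robustness guarantees. COLT. arXiv:2104.09665.

Liu Z, Park J, Rekatsinas T, Tzamos C (2021) On robust mean estimation under coordinate-level corruption. ICML.

Loh P, Tan X (2018) High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. Electron J Statist 12.

Pittas T, Pensia A (2024) Optimal robust estimation under local and global corruptions. arXiv preprint.

Rajpurohit P, Stoica P, Babu P (2026) Robust clustering using Gaussian mixtures in the presence of cellwise outliers. TMLR.

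Wang D, Guo X, Li S, Xu J (2020) Robust high dimensional expectation maximization algorithm via trimmed hard thresholding. arXiv:2010.09576.

Wang Z, Gu Q, Ning Y, Liu H (2015) High dimensional EM algorithm: statistical optimization and asymptotic normality. NIPS.

Zaccaria G, García-Escudero L, Greselin F, Mayo-Íscar A (2025) Cellwise outlier detection in heterogeneous populations. Technometrics.

Zhu B, Jiao J, Steinhardt J (2022) Generalized resilience and robust statistics. Ann Statist 50.

## A Auxiliary Lemmas

We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and $\asymp$ for equality up to constant factors.

**Lemma 1.** *Let $g,g'$ be $\kappa$-regular, and let $D=\|\Gamma(g)-\Gamma(g')\|$.*

*(a) For symmetric $M$, we have $\|\langle M,Z-\Gamma(g)\rangle\|_{\psi_1}\le C\|M\|$ under $g$. If $M_{00}=0$, then $\mathrm{Var}_g\langle M,Z\rangle\asymp\|M\|^2$.*

*(b) We have $\log(g'/g)=\langle\Theta,Z-\Gamma(g)\rangle-\mathrm{KL}(g\|g')$, where $\Theta_{00}=0$, $\|\Theta\|\asymp D$ and $\mathrm{KL}(g\|g')\asymp D^2$. The matrix $\Theta$ is supported on the union of the supports of $\Gamma(g)$ and $\Gamma(g')$.*

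*(c) We have $\int\min(g,g')\le C/D^2$. If $g''$ is any Gaussian with $\mathrm{TV}(g,g'')\le c$, then $g''$ is $2\kappa$-regular and $\|\Gamma(g)-\Gamma(g'')\|\le C\sqrt{\mathrm{TV}(g,g'')}$.*

*Proof.* The variance of $2\langle v,y\rangle+y^\top Ay$ is $4\|\Sigma^{1/2}(v+A\mu)\|^2+2\|\Sigma^{1/2}A\Sigma^{1/2}\|^2$. Together with Gaussian hypercontractivity, this gives (a).

The blocks of $2\Theta$ are $\Sigma'^{-1}\mu'-\Sigma^{-1}\mu$ and $\Sigma^{-1}-\Sigma'^{-1}$. By regularity and the formula for the Gaussian divergence, each of $\|\Theta\|$, $D$ and $\sqrt{\mathrm{KL}}$ is comparable to $\|\mu-\mu'\|+\|\Sigma-\Sigma'\|$. This gives (b).

The first claim in (c) is Chebyshev's inequality in the direction $\Gamma(g)-\Gamma(g')$. Regularity of $g''$ follows by comparing one-dimensional marginals. By (a) and Cauchy–Schwarz, the mean of $Z$ under the normalization of $\min(g,g'')$ is within $C\sqrt{\mathrm{TV}}$ of both $\Gamma(g)$ and $\Gamma(g'')$. ∎

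**Lemma 2.** *Consider all functions of a labeled sample of the form*
$$\mathbf 1\{\text{label}=a\}\;y^\nu\,\Phi(\tilde y^\top A_1\tilde y,\dots,\tilde y^\top A_L\tilde y).$$
*Here $y^\nu$ is a monomial of degree at most $C$, $L\le C$, and $\Phi$ belongs to a fixed finite set of bounded Lipschitz functions. Each symmetric $A_l$ has at most $\bar s$ nonzero rows and norm at most $Cs$. For $n$ samples from a mixture of $k$ regular Gaussians, with probability at least $0.99$, all their empirical means are within $\omega=Cs\log^C(nd)/\sqrt n$ of their expectations.*

*Proof.* Clip all coordinates at $C\log(nd)$. With probability $0.999$ this changes no sample, and it changes each expectation by at most $1/n$. The clipped functions are bounded by $C\log^C(nd)$ and are $Cd\log^C(nd)$-Lipschitz in the $A_l$. A net of mesh $(nd)^{-2}$, together with the discrete choices, has at most $\exp(Cs^2\log(nd))$ elements. Apply Hoeffding's inequality and a union bound. ∎

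We use Lemma 2 with $\Phi$ a constant, a product of clipped coordinates, or a softmax. From now on we assume its conclusion for the $y_i$ and for the $y_i'$. Because it is uniform, it covers matrices that depend on the data and on the adversary. By (6), $\omega$ can be made smaller than any fixed power of $\epsilon/\bar s$.

**Lemma 3.** *If $H$ is symmetric, $\Gamma$ is $s_0$-sparse and $s_1>s_0$, then*
$$\|\mathrm{HT}_{s_1}(H)-\Gamma\|\le\Big(1+\sqrt{2s_0/(s_1-s_0)}\Big)\|H-\Gamma\|.$$

*Proof.* We may assume $s_1<d$. Let $S_0$ be the support of $\Gamma$ and $S_1$ the retained set, both with the index $0$ added. At least $s_1-s_0$ retained rows lie outside $S_0$, and they are rows of $H-\Gamma$. So each discarded row of $H$ has squared norm at most $\|H-\Gamma\|^2/(s_1-s_0)$. Now
$$\mathrm{HT}_{s_1}(H)-\Gamma=(H-\Gamma)|_{S_0^2\cup S_1^2}-H|_{S_0^2\setminus S_1^2}.$$
The last term is covered by at most $s_0$ discarded rows and their transposes. ∎

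**Lemma 4** (Bakshi et al. 2022, Theorem 1.6). *For fixed $k$, there is a function $\iota(\delta)$, tending to $0$ with $\delta$, and an algorithm with the following guarantee. It takes $d^{O(k)}\mathrm{poly}_k(1/\delta)$ samples from any law within total variation distance $\delta$ of a Gaussian mixture $\sum_{a\le k}w_ag_a$, and runs in polynomial time. With high probability, it returns a Gaussian mixture $\sum_{l\le k'}\hat w_lg_l'$, with $k'\le k$, for which some partition $J_0,\dots,J_{k'}$ of $[k]$ satisfies:*

- *$\sum_{a\in J_0}w_a\le\iota(\delta)$;*
- *for $l\ge1$, $|\hat w_l-\sum_{a\in J_l}w_a|\le\iota(\delta)$, and $\mathrm{TV}(g_a,g_l')\le\iota(\delta)$ for all $a\in J_l$.*

**Lemma 5** (Carbery and Wright 2001). *If $v\neq0$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb P(|v|\le t\|v\|_{L^2})\le C\sqrt t$ for all $t>0$, with $C$ absolute.*

We also use two elementary facts. First, if $\hat v$ is the Euclidean projection of $v$ onto a convex set containing $v^*$, then
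$$\|\hat v-v^*\|^2\le\langle\hat v-v^*,v-v^*\rangle.\tag{7}$$

Second, let $J$ range over $\ell$-tuples of index pairs. Let $M_J$ be the product of the corresponding entries of $M$, and $\zeta_J$ the product of the $2\ell$ corresponding indicators. If $\xi^2\preceq1$, then $\pm2\xi M_J\preceq\bar s^{-\ell}\zeta_J+\bar s^\ell M_J^2$. Also $\sum_J\zeta_J\preceq\bar s^{2\ell}$ and $\sum_JM_J^2\preceq1$. Hence, for real numbers $W_J$,
$$\xi\sum_JW_JM_J\preceq\bar s^\ell\max_J|W_J|,\qquad\text{and so}\qquad\sum_J|\tilde{\mathbb E}[\xi M_J]|\le\bar s^\ell.\tag{8}$$

**Lemma 6.** *For every fixed even $\ell$, we have $\mathbb E_n\langle M,N_i\rangle^\ell\preceq C$, where $C$ depends only on $\kappa$ and $\ell$.*

*Proof.* By Lemma 2 and (8), replacing the empirical mean by the expectation costs at most $C\omega\bar s^\ell\le1$. It remains to bound the expectation under one component.

Write $\tilde y=\tilde\mu+LV$, where $V$ is standard Gaussian and $\|L\|_{\rm op}^2\le\kappa$. With $v=L^\top M\tilde\mu$ and $A=L^\top ML$,
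$$\langle M,Z-\Gamma\rangle=2\langle v,V\rangle+(V^\top AV-\mathrm{tr}A),\qquad\|v\|^2\preceq C,\qquad\|A\|^2\preceq C.$$
Since $(f+f')^\ell\preceq2^\ell(f^\ell+f'^\ell)$, we may treat the two terms separately. The $\ell$-th moment of the first is a constant multiple of $\|v\|^\ell\preceq C$.

The cumulants of the second are $2^{j-1}(j-1)!\,\mathrm{tr}A^j$ for $j\ge2$. So its $\ell$-th moment is a fixed polynomial in these traces. The Cauchy–Schwarz inequality is a sum-of-squares identity, and it gives
$$(\mathrm{tr}A^j)^2\preceq\|A\|^2\|A^{j-1}\|^2\preceq\|A\|^{2j}\preceq C.$$
Polynomials $f$ with $f^2\preceq C$ are closed under sums and products, and they satisfy $2f\preceq1+f^2$. The claim follows. ∎

## B Omitted Proofs

The constants are chosen in the following order.

1. Lemma 12 fixes $\eta,\lambda,r_0,C_0$ from $\kappa$ alone. We then take $s'=\lceil3s+6s/\lambda^2\rceil$ and $\bar s=1+s+2ks+ks'$.
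2. Lemma 7 fixes $K$.
3. The accuracy required of $p^\sharp$ fixes $B_1$ and $\delta_1$. These fix $\Lambda,T,B,C_*$ and the degree of the pseudo-tests.
4. We choose $C_1$, and finally the constants in (6). In particular, $\rho$ may be assumed smaller than any given constant.

### B.1 Analysis of the Repair Step

**Lemma 7.** *The clean samples satisfy (2). Let $(x_i)$ be any solution of (2). For every pseudo-test, possibly with added variables and constraints, and all polynomials $\pi_i$ with $\mathbb E_n\pi_i^m\preceq1$,*
$$\big|\tilde{\mathbb E}\,\mathbb E_n[\pi_i\langle M,Z(x_i)-Z(y_i)\rangle]\big|\le\rho.\tag{9}$$
*In particular, every test $M$ satisfies*
$$\big|\langle M,Z(x_\cdot)-Z(y_\cdot)\rangle\big|_{\frac m{m-1}}\le\rho.\tag{10}$$

*Proof.* **Feasibility.** Under one component, Isserlis' formula writes $\mathbb E\tilde y^{\otimes m}$ as a sum of at most $C$ index permutations of the tensors $\tilde\mu^{\otimes(m-2t)}\otimes(LL^\top)^{\otimes t}$. Since $\mathsf T\in\mathcal T$ is symmetric, its inner product with such a tensor equals the inner product of its flattening with $(\tilde\mu\tilde\mu^\top)^{\otimes(m/2-t)}\otimes(LL^\top)^{\otimes t}$. This matrix has operator norm at most $C$. The sampling error is at most $C\omega\bar s^{m/2}\le1$. So the moment constraints hold for a constant $K$.

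Taking $\mathsf T$ to be the $m$-th power of a coordinate vector gives $|y_{\cdot j}|_m\le K$. With $b=m/(m-2)$,
$$|\mathrm{clip}_\tau(z_{\cdot j})-y_{\cdot j}|_b\le2\tau\epsilon^{1/b}+(K^m\tau^{b-m})^{1/b}=3\tau\epsilon^{1/b}=\epsilon'.$$
Thus the clean samples are feasible, and $|x_{\cdot j}-y_{\cdot j}|_b\le2\epsilon'$.

**Proof of (9).** Let $M_j$ be row $j$ of $M$. Put $V_j=\tilde{\mathbb E}M_jM_j^\top$ and $v_i=\tilde x_i+\tilde y_i$. Then
$$\langle M,Z(x_i)-Z(y_i)\rangle=\sum_{j=1}^d(x_{ij}-y_{ij})\langle M_j,v_i\rangle.$$
Since $M_j=\zeta_jM_j$, Cauchy–Schwarz gives
$$|\tilde{\mathbb E}[\pi_i\langle M_j,v_i\rangle]|\le(\tilde{\mathbb E}\zeta_j\pi_i^2)^{1/2}\,(v_i^\top V_jv_i)^{1/2}.\tag{11}$$
We bound the $|\cdot|_m$ norm, over $i$, of each factor on the right.

For the first factor, repeated Cauchy–Schwarz gives $(\tilde{\mathbb E}\zeta_j\pi_i^2)^{m/2}\le(\tilde{\mathbb E}\zeta_j)^{m/2-1}\tilde{\mathbb E}\zeta_j\pi_i^m$. Averaging over $i$ shows that its norm is at most $(\tilde{\mathbb E}\zeta_j)^{1/2}$.

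For the second factor, note that $2|\tilde{\mathbb E}M_{jl}M_{jl'}|\le\tilde{\mathbb E}[\zeta_{l'}M_{jl}^2+\zeta_lM_{jl'}^2]$. So the entrywise $\ell_1$ norm of $V_j$ is at most $\bar s\,\mathrm{tr}V_j$. If $V_j\ne0$, let
$$X\sim\mathcal N(0,V_j/\mathrm{tr}V_j),\qquad\mathsf T=\mathbb EX^{\otimes m}/(m-1)!!.$$
The flattening of $\mathsf T$ is positive semidefinite. Minkowski's inequality bounds its trace by one, and Isserlis' formula bounds its $\ell_1$ norm by $\bar s^{m/2}$. Thus $\mathsf T\in\mathcal T$. Moreover $\langle\mathsf T,v^{\otimes m}\rangle=(v^\top V_jv/\mathrm{tr}V_j)^{m/2}$. Both $(x_i)$ and $(y_i)$ satisfy (2), so the norm of the second factor is at most $2K(\mathrm{tr}V_j)^{1/2}$.

By (11) and Hölder's inequality with exponents $(b,m,m)$, the left side of (9) is at most
$$4K\epsilon'\sum_j(\tilde{\mathbb E}\zeta_j)^{1/2}(\mathrm{tr}V_j)^{1/2}\le4K\epsilon'\sqrt{\bar s}=\rho.$$
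Taking a fixed test and real numbers $\pi_i$ gives (10) by duality. ∎

### B.2 Proof of Theorem 2

This subsection uses only Assumption 1. We write $P_U^\perp=I-P_U$.

**Lemma 8.** *There is a constant $R_*$ such that, for every $a$, some $l$ has $\|\Gamma_a-\Gamma(q_l)\|\le R_*$. Each $q_l$ is $\kappa$-regular, and each $\Gamma(q_l)$ is $2s$-sparse.*

*Proof.* We show that in every round each $\Gamma_a$ is within $R$ of some $\hat\Gamma_l$. This holds at the start, since $\|\Gamma_a\|\le C\sqrt s$.

Suppose that it holds in some round. Then each $P_U^\perp\Gamma_a/R$ is a test orthogonal to $U$. Taking $\pi_i=\mathbf 1\{a(i)=a\}$ and summing over $a$ shows that the array $A_i^*=P_U^\perp\Gamma_{a(i)}$ lies in $kR\,\mathcal K_U$.

By (9), Lemma 6 and Cauchy–Schwarz, every array $(A'_i)\in\mathcal K_U$ satisfies $|\mathbb E_n\langle A_i',Z(x_i)-\Gamma_{a(i)}\rangle|\le C$. Since $A_i-A_i^*\perp U$, inequality (7) gives
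$$\mathbb E_n\|A_i-A_i^*\|^2\le\mathbb E_n\langle A_i-A_i^*,Z(x_i)-\Gamma_{a(i)}\rangle\le CR.$$
An orthonormal basis of $U$ consists of at most $k$ tests. So (10) and Lemma 6 give $\mathbb E_n\|P_U(Z(x_i)-\Gamma_{a(i)})\|\le C$. Therefore
$$\Delta:=\mathbb E_n\|H_i-\Gamma_{a(i)}\|\le C(1+\sqrt R).$$

Choosing the most accurate $H_i$ of each label has cost at most $2\Delta$. The optimal choice therefore satisfies $\mathbb E_n\min_l\|\Gamma_{a(i)}-H_{i_l}\|\le3\Delta$. Each label has frequency at least $1/(2\kappa)$, so each $\Gamma_a$ is within $6\kappa\Delta$ of some $H_{i_l}$. By Lemma 3, thresholding loses a factor of at most $3$. This completes the induction.

After the stated number of rounds, $R\le C$. Dropping the means changes distances by at most $C$. Clipping eigenvalues is the Frobenius projection onto a convex set containing $\Sigma_a$, and it preserves the block structure. ∎

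Let $F^*=p/(p+q)$. For any function $f$,
$$\mathcal R(f):=\int(1-f)^2p+\int f^2q=\mathcal R(F^*)+\int(f-F^*)^2(p+q).\tag{12}$$

**Lemma 9.** *For every $\delta_1>0$ there are constants $\Lambda,T,B$ and a function*
$$f^\circ=\sum_\nu b_\nu\,\psi^{\alpha_\nu}\langle M_\nu,Z\rangle^{t_\nu}$$
*such that $\int(f^\circ-F^*)^2(p+q)\le\delta_1$. Here $\sum_\nu|b_\nu|\le B$, $|\alpha_\nu|+t_\nu\le T$, and each $M_\nu$ is a test orthogonal to $U$.*

*Proof.* **Grouping.** Measure distances between the $2k$ Gaussians $g_a,q_l$ through their matrices $\Gamma(\cdot)$. Fix a large constant $L\ge8$, and put $D_j=(R_*+1)L^j$ and $\Lambda=D_{2k^2+1}$. One of the intervals $(D_j,D_{j+1}]$, $0\le j\le2k^2$, contains no pairwise distance. Write $D=D_j$.

Being within distance $D$ is then an equivalence relation, and different classes are more than $LD$ apart. By Lemma 8, each class $\mathcal G$ contains some $q_{l(\mathcal G)}$. Let $p_{\mathcal G}$ and $q_{\mathcal G}$ be the parts of $p$ and $q$ that belong to $\mathcal G$, and put $F_{\mathcal G}=p_{\mathcal G}/(p_{\mathcal G}+q_{\mathcal G})$.

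Define a window $\chi_{\mathcal G}$ as a function of $\|P_U(Z-\Gamma(q_{l(\mathcal G)}))\|$. It equals $1$ below $LD/4$, equals $0$ above $LD/2$, and is linear in between. Since $\Lambda\ge LD$, it is a Lipschitz function of $\psi$. Moreover, no feature $\psi_{l(\mathcal G)j}$ is clipped where $\chi_{\mathcal G}>0$.

Let $g$ be a Gaussian in class $\mathcal G'$. Then $\|P_U^\perp\Gamma(g)\|\le R_*$. So $\|P_U(\Gamma(g)-\Gamma(q_{l(\mathcal G)}))\|$ is at most $D$ if $\mathcal G=\mathcal G'$, and at least $(L-1)D$ otherwise. By Lemma 1(a) and Chebyshev's inequality, with $g$-probability at least $1-C/L^2$ we have $\chi_{\mathcal G}=\mathbf 1\{\mathcal G=\mathcal G'\}$ for all $\mathcal G$. Here $C$ depends only on $\kappa$.

Put $F=\min\{1,\sum_{\mathcal G}\chi_{\mathcal G}F_{\mathcal G}\}$. Then
$$\int(F-F^*)^2(p+q)\le\int|F(p+q)-p|\le\sum_{\mathcal G}\int|F-F_{\mathcal G}|(p_{\mathcal G}+q_{\mathcal G})\le C/L^2.$$
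Choose $L$ so that this is at most $\delta_1/4$.

**Reduction to bounded dimension.** The function $F_{\mathcal G}$ is Lipschitz in the log-ratios $\log(g/q_{l(\mathcal G)})$, $g\in\mathcal G$. By Lemma 1(b), wherever $\chi_{\mathcal G}>0$ each of them equals
$$\langle P_U^\perp\Theta_g,Z\rangle+\sum_j\langle\Theta_g,U_j\rangle\psi_{l(\mathcal G)j}+\text{const},\qquad\|\Theta_g\|\le C\Lambda.$$
Let $M_g=P_U^\perp\Theta_g/(C\Lambda)$, and let $W=(\psi,(\langle M_g,Z\rangle)_g)$. This vector has at most $k^2+2k$ entries. We have shown that $F=\Phi(W)$ for a $C$-Lipschitz function $\Phi$ with values in $[0,1]$. Under every component, $\langle M_g,Z\rangle$ has mean at most $R_*$ in absolute value. So Lemma 1(a) gives $\mathbb Ee^{c\|W\|}\le2$ under $(p+q)/2$.

**Polynomial approximation.** Consider all pairs of a function $\Phi$ and a law of $W$ obeying these two bounds. They form a compact set under locally uniform convergence and weak convergence. For a fixed polynomial $\Pi$, the quantity $\mathbb E(\Phi(W)-\Pi(W))^2$ is continuous on this set. Polynomials are dense in $L^2$ of any law with an exponential moment. Hence there is a finite list of polynomials such that, for every pair, one of them has mean squared error below $\delta_1/8$. The list does not depend on $d$, $s$ or $p$.

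Take $f^\circ=\Pi(W)$ for the appropriate $\Pi$ in the list. By polarization, a product of $t$ forms $\langle M_g,Z\rangle$ is a fixed linear combination of powers $\langle M,Z\rangle^t$ with $M=\frac1t\sum\pm M_g$. These matrices are tests, since all $M_g$ are supported on one set of size $s+2ks$. ∎

Put $u_i^*=\langle M,Z(y_i)\rangle$. Under the constraint $M\perp U$ we have $u_i^*=\langle M,N_i\rangle+\langle M,P_U^\perp\Gamma_{a(i)}\rangle$. By Lemmas 6 and 8, we can fix $C_*$ so that
$$\mathbb E_n(u_i^*)^{2Tm}\preceq C_*.\tag{13}$$

**Lemma 10.** *Some pseudo-test satisfying (3) has $f=f^\circ$. For every pseudo-test satisfying (3), the objective in (4) is within $C\rho^{1/4}+C\bar s^{2T}\omega$ of $\mathcal R(f)$.*

*Proof.* Given a test $M\perp U$, choose real $h_i$ so that $u_i=u_i^*$. This is possible because $m-1$ is odd. Then (10) gives $\mathbb E_nh_i^m\le1$, and (13) gives the last constraint in (3). With probability $|b_\nu|/B$, take $M=M_\nu$ and $\xi_{\alpha_\nu t_\nu}=\mathrm{sign}(b_\nu)$, and set the other $\xi_{\alpha t}$ to zero. With the remaining probability, set all variables to zero. This distribution yields $f^\circ$.

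Now take any feasible pseudo-test. For $1\le t\le T$, write $(u_i^t-u_i^{*t})^2=(u_i-u_i^*)\pi_i$, where $\pi_i$ is a form of degree $2t-1$ in $(u_i,u_i^*)$. Nonnegative binary forms and nonnegative univariate polynomials are sums of squares. Hence
$$\pi_i^m\preceq C\big(1+u_i^{2Tm}+(u_i^*)^{2Tm}\big),\qquad\pi_ih_i^{m-1}\preceq\pi_i^m+h_i^m.$$
In particular, $\mathbb E_n\pi_i^m\preceq C$. Since $u_i-u_i^*=\rho h_i^{m-1}+\langle M,Z(x_i)-Z(y_i)\rangle$, these bounds and (9) give
$$\tilde{\mathbb E}\,\mathbb E_n(u_i^t-u_i^{*t})^2\le C\rho.$$

The features are bounded Lipschitz functions of tests, so (10) gives $\mathbb E_n(\psi(x_i)^\alpha-\psi(y_i)^\alpha)^4\le C\rho$. By Cauchy–Schwarz and (13),
$$\mathbb E_n(f_i-f(y_i))^2\le C\sum_{\alpha,t}\mathbb E_n\Big[\tilde{\mathbb E}(u_i^t-u_i^{*t})^2+(\psi(x_i)^\alpha-\psi(y_i)^\alpha)^2\,\tilde{\mathbb E}(u_i^*)^{2t}\Big]\le C\sqrt\rho.$$
Similarly, $\mathbb E_nf(y_i)^2\le C$. So replacing $f_i$ by $f(y_i)$ changes the objective by at most $C\rho^{1/4}$.

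Finally, by (8), $f$ is a linear combination of functions $\psi^\alpha y^\nu$ whose coefficients have $\ell_1$ norm at most $C\bar s^T$. Expanding the squares and applying Lemma 2 replaces both empirical means by expectations, at a cost of $C\bar s^{2T}\omega$. ∎

*Proof of Theorem 2.* Fix $\delta_0\in(0,\frac12)$. By convexity and Lemmas 8 and 1(b),
$$\mathrm{KL}(p\|q)\le\max_a\mathrm{KL}(g_a\|q)\le\log k+CR_*^2.$$
Markov's inequality for $(\log(p/q))_+$ then gives
$$\int(p-B_1q)_+\le\mathbb P_p(p/q>B_1)\le\frac{\mathrm{KL}(p\|q)+1}{\log B_1}.$$
Choose $B_1$ so that this is at most $\delta_0/2$. Then choose $\delta_1$ so that $(1+B_1)^2\sqrt{2\delta_1}\le\delta_0/2$.

By (6), (12) and Lemmas 9 and 10, the minimizer of (4) satisfies $\int(f-F^*)^2(p+q)\le2\delta_1$. The function $\varphi$ is $(1+B_1)^2$-Lipschitz, and $\varphi(F^*)=\min\{p/q,B_1\}$. Thus $\int|q\varphi(f)-p|\le\delta_0$. After normalization,
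$$\mathrm{TV}(p^\sharp,p)\le\delta_0.$$

Rejection sampling from $q$ accepts with probability at least $1/(2B_1)$, and $f$ can be evaluated in polynomial time. So we can generate the samples that Lemma 4 requires, even when they outnumber the real ones. Its output is within $C\iota(\delta_0)$ of $p$ in total variation. This is at most $\delta$ once $\delta_0$ is small. ∎

### B.3 Proof of Theorem 1

We first prove the bound that makes the Fisher information nondegenerate, uniformly in the dimension.

**Lemma 11.** *Under Assumptions 1 and 2 there is $c>0$, depending only on $\kappa$, such that all polynomials $v_1,\dots,v_k$ of degree at most two satisfy*
$$\int\Big|\sum_av_ag_a\Big|\ge c\max_a\|v_a\|_{L^2(g_a)}.$$

*Proof.* Suppose not. Then there is a sequence of instances, in varying dimensions, along which the left side tends to zero while $\|v_1\|_{L^2(g_1)}=1\ge\|v_a\|_{L^2(g_a)}$ for all $a$. Pass to a subsequence on which $k$ is fixed and $\|\Gamma_a-\Gamma_1\|$ is bounded for $a$ in a set $\mathcal G$ and tends to infinity for the other $a$.

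**Removing distant components.** For $a\notin\mathcal G$ and any $b\ge1$,
$$\int\min(g_1,|v_a|g_a)\le b\int\min(g_1,g_a)+1/b.$$
By Lemma 1(c), $v_ag_a/g_1\to0$ in $g_1$-probability. With $L_a=\log(g_a/g_1)$, it follows that
$$F=\sum_{a\in\mathcal G}v_ae^{L_a}\to0\quad\text{in }g_1\text{-probability}.$$
By Lemma 1(a,b), the polynomials $v_a$ and $L_a$ with $a\in\mathcal G$ are bounded in $L^2(g_1)$. Assumption 2 also gives $\mathrm{Var}_{g_1}(L_a-L_b)\ge c$ for $a\ne b$.

**Restricting to a line.** Change variables so that $g_1=\mathcal N(0,I)$, and let $y\sim g_1$. The Poincaré inequality gives $\mathbb E\|\nabla(L_a-L_b)\|^2\ge c$. These gradients span a space of dimension at most $k$. A random direction in this space shows that some quadratic $h$ has $\mathbb E\|\nabla h\|^2\le1$ and
$$|\mathbb E\langle\nabla h,\nabla(L_a-L_b)\rangle|\ge c\qquad\text{for all }a\ne b\text{ in }\mathcal G.\tag{14}$$

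Put $y_t=y+t\nabla h(y)$. Here $\nabla h(y)=Hy+h_0$ with $\|H\|^2+\|h_0\|^2\le1$. For $t\in[0,\frac12]$, the law $\mathcal N(th_0,(I+tH)^2)$ of $y_t$ has bounded Kullback–Leibler divergence from $\mathcal N(0,I)$. Events of vanishing probability under the latter therefore have vanishing probability under the former. So $F(y_t)\to0$ in probability for each such $t$.

**Passing to the limit.** The functions $t\mapsto v_a(y_t)$ and $t\mapsto L_a(y_t)$ are quadratics whose random coefficients are bounded in $L^1$. Along a subsequence they converge jointly in law to random quadratics $\bar v_a$ and $\bar L_a$. Almost surely,
$$\sum_{a\in\mathcal G}\bar v_a(t)e^{\bar L_a(t)}=0$$
for all rational $t\in[0,\frac12]$, and hence for all real $t$ by analyticity.

The derivative of $(L_a-L_b)(y_t)$ at $t=0$ is a quadratic polynomial in $y$, and its $L^2$ norm is at least $c$ by (14). By Lemma 5, the numbers $\bar L_a'(0)$ are almost surely distinct. So all differences $\bar L_a-\bar L_b$ are nonconstant.

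If some $\bar v_a$ were nonzero, one term of the sum would dominate as $t\to\infty$. Hence all $\bar v_a$ vanish. But Lemma 5 applied to $v_1$ shows that $\bar v_1(0)\ne0$ almost surely. This is a contradiction. ∎

**The initial point.** Take $\delta_0$ small in the proof of Theorem 2. In Lemma 4, the set $J_0$ is then empty, because $w_a\ge1/\kappa$. No $J_l$ has two elements, by Assumption 2 and Lemma 1(c). So the fitted and true components correspond bijectively. By Lemmas 1(c) and 3, each $\hat g_a$ is $2\kappa$-regular, and $|\hat w_a-w_a|+\|\Gamma(\hat g_a)-\Gamma_a\|$ is below any prescribed constant.

By Lemma 1(b), $w_ag_a=p_{\theta^*,a}$ for $3s$-sparse matrices $\theta_a^*$, whose $(0,0)$ entries absorb the normalizing constants. We choose $\delta_0$ so that $\|\theta^*\|\le r_0$ and $\|\Gamma(\hat g_a)-\Gamma_a\|\le1$.

Lemma 1(a) now gives, for every symmetric matrix $u$ and under $g_a$,
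$$\|\langle u,\phi_a\rangle\|_{L^2}\asymp\|u\|,\qquad\|\langle u,\phi_a\rangle\|_{\psi_1}\le C\|u\|.\tag{15}$$
Suppose that $\|\theta-\theta^*\|\le r_0$, with $r_0$ small. Since $p_{\theta,a}=w_ag_ae^{\langle\theta_a-\theta_a^*,\phi_a\rangle}$, it is a multiple $w_a(\theta)$ of a $2\kappa$-regular Gaussian $g_a(\theta)$. By (15) and Lemma 1(b),
$$|w_a(\theta)-w_a|+\|\Gamma(g_a(\theta))-\Gamma_a\|\le C\|\theta-\theta^*\|.\tag{16}$$

Let $G_a(\theta)=\mathbb E_p[r_a\phi_a]-\int p_{\theta,a}\phi_a$ be the population gradient.

**Lemma 12.** *There are $\eta,r_0,C_0>0$ and $\lambda\in(0,\frac15)$, depending only on $\kappa$, such that $\|\theta-\theta^*\|\le r_0$ implies*
$$\|\theta+\eta G(\theta)-\theta^*\|\le(1-4\lambda)\|\theta-\theta^*\|,\qquad\|G(\theta)\|\le C_0\|\theta-\theta^*\|.$$

*Proof.* Let $\Delta=\theta-\theta^*$, and let $u=(u_1,\dots,u_k)$ have norm one. Draw a clean sample $y$ with its label $a$. Put $v=\langle u_a,\phi_a(y)\rangle$, $X=\langle\Delta_a,\phi_a(y)\rangle$ and $A=\mathbb E[e^X\mid y]$. Bayes' rule gives
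$$\langle u,G(\theta)\rangle=\mathbb E\big[\mathbb E[ve^X\mid y]\,(1/A-1)\big].$$
Now $1/A-1=-(A-1)+(A-1)^2/A$, and $1/A\le\mathbb E[e^{-X}\mid y]$. For small $r_0$, (15) and Hölder's inequality yield
$$\big\|1/A-1+\mathbb E[X\mid y]\big\|_{L^2}\le C\|\Delta\|^2,\qquad\big\|\mathbb E[ve^X\mid y]-\mathbb E[v\mid y]\big\|_{L^2}\le C\|\Delta\|.$$
Hence $\|G(\theta)+\mathcal I\Delta\|\le C\|\Delta\|^2$, where $\mathcal I$ is the symmetric operator with $\langle u,\mathcal Iu\rangle=\mathbb E(\mathbb E[v\mid y])^2$.

By (15), $\langle u,\mathcal Iu\rangle\le C$. By Lemma 11 and (15),
$$\langle u,\mathcal Iu\rangle^{1/2}\ge\mathbb E\big|\mathbb E[v\mid y]\big|=\int\Big|\sum_aw_a\langle u_a,\phi_a\rangle g_a\Big|\ge c.$$
Choose $\eta$ and $\lambda$ so that $\|I-\eta\mathcal I\|_{\rm op}\le1-5\lambda$. Then decrease $r_0$ until the quadratic remainder, multiplied by $\eta$, is at most $\lambda\|\Delta\|$. ∎

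The next lemma shows that the E-step is stable under the corruption. Distant components need care, because their posterior probabilities are steep functions of the data.

**Lemma 13.** *Suppose that $\|\theta-\theta^*\|\le r_0$ and that every $\theta_a$ is $s'$-sparse. Then $|\langle M,\hat G_a(\theta)-G_a(\theta)\rangle|\le C\rho$ for all $M\in\mathcal M$ and all $a$.*

*Proof.* Decompose
$$\hat G_a-G_a=\mathbb E_n\big[r_a(x_i)(Z(x_i)-Z(y_i))\big]+\big(\mathbb E_n[r_a(y_i)\phi_a(y_i)]-\mathbb E_p[r_a\phi_a]\big)+\mathbb E_n\big[(r_a(x_i)-r_a(y_i))\phi_a(y_i)\big].$$
Against $M$, the first term contributes at most $\rho$, by (9). The second contributes at most $C\bar s\omega\le\rho$, by Lemma 2 and (8).

For the third term, apply Lemma 1(b) to each pair $g_l(\theta),g_b(\theta)$ with $l\neq b$, and normalize the resulting matrix $\Theta$ to a test $M_{lb}$ of norm one. Put
$$\nu_i=1+\sum_{l\ne b}|\langle M_{lb},N_i\rangle|,\qquad e_i=\sum_{l\ne b}|\langle M_{lb},Z(x_i)-Z(y_i)\rangle|.$$

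Fix $i$. Let $b=a(i)$ and $D_l=\|\Gamma(g_l(\theta))-\Gamma(g_b(\theta))\|$. The log-ratios $L_l=\log(p_{\theta,l}/p_{\theta,b})$ are affine functions of $Z$, and $(r_l)$ is their softmax. Move $Z$ linearly from $Z(y_i)$ to $Z(x_i)$ in unit time. Along this segment, Lemma 1(b) and (16) give
$$L_l\le C+CD_l(\nu_i+e_i)-cD_l^2,\qquad|\dot L_l|\le CD_le_i.$$
Since $r_l\le\min\{1,e^{L_l}\}$, it follows that
$$(1+D_l)^jr_l\le C(\nu_i+e_i)^j\qquad(j=1,2).\tag{17}$$

If $e_i\le1$, integrate $\dot r_a=r_a(\dot L_a-\sum_lr_l\dot L_l)$ and use (17). If $e_i>1$, use (17) with $j=1$ at the two endpoints. In both cases,
$$(1+D_a)\,|r_a(x_i)-r_a(y_i)|\le C\nu_i^2e_i.$$

Also $|\langle M,\phi_a(y_i)\rangle|\le|\langle M,N_i\rangle|+D_a+C$. So the third term contributes at most
$$C\,\mathbb E_n\big[e_i\nu_i^2(1+|\langle M,N_i\rangle|)\big]\le C\,|e|_{\frac m{m-1}}\,|\nu|_{4m}^2\,\big(1+|\langle M,N_\cdot\rangle|_{2m}\big)\le C\rho.$$
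The last step uses (10) and Lemma 6. That lemma applies to $M\in\mathcal M$ by repeated Cauchy–Schwarz, since $2m$ is a power of two. ∎

*Proof of Theorem 1.* We show by induction that $\|\theta^t-\theta^*\|\le R_t$. By (6) we have $C_1\rho\le r_0$, so $R_t\le r_0$ for all $t$. The case $t=0$ holds by the choice of the initial point.

Assume the claim for $t$. Let $j$ lie outside $S$ and outside the supports of all $\Gamma(\hat g_b)$ and $\theta_b^t$. Under $p$ and under $g_a(\theta^t)$, the coordinate $y_j$ is an independent standard Gaussian, and $r_a$ does not depend on it. So row $j$ of $G_a(\theta^t)$ vanishes. Thus $G_a(\theta^t)$ has at most $\bar s$ nonzero rows, and Lemma 12 shows that it lies in $C_0R_t\mathcal M$.

By (7) and Lemma 13,
$$\|\tilde G-G(\theta^t)\|^2\le CR_t\rho\le CR_t^2/C_1.$$
Choose $C_1$ so that $\eta\|\tilde G-G(\theta^t)\|\le2\lambda R_t$. By Lemma 3 and the choice of $s'$, thresholding increases the error by a factor of at most $1+\lambda$. With Lemma 12, this gives
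$$\|\theta^{t+1}-\theta^*\|\le(1+\lambda)(1-4\lambda+2\lambda)R_t\le(1-\lambda)R_t\le R_{t+1}.$$

By (16), both $\mathrm{dist}(p^t,p)$ and $\mathrm{TV}(p^t,p)$ are at most $CR_t$. Since $\rho\le C\sqrt s\,\epsilon^{1-\gamma}$, this is the stated bound. Each iteration solves $k$ convex programs of polynomial size and evaluates Gaussian integrals in closed form. ∎

### B.4 Proof of Theorem 3

Couple the labels under $p$ and $p^+$ to be equal. Given the label, shift the coordinates in $S$ one at a time, each by $b/\sqrt s$. A single shift leaves the joint law of the other coordinates unchanged. It translates the conditional law of one coordinate, which is Gaussian with variance at least $1/\kappa$. A maximal coupling therefore realizes the shift by changing only that coordinate, with probability at most $b\sqrt{\kappa/s}/2\le\epsilon/2$.

Composing these couplings gives $Y\sim p$ and $Y^+\sim p^+$ with $\mathbb P(Y_j\ne Y_j^+)\le\epsilon/2$ for $j\in S$, and $Y_j=Y_j^+$ for the other $j$.

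Under $p$, the adversary replaces each sample by its coupled copy, unless this would exceed the budget of some column. By the Chernoff bound, that exception has probability at most $se^{-\epsilon n/6}$. Under $p^+$, the adversary does nothing. The two observed data sets then have laws within $se^{-\epsilon n/6}$ of each other in total variation.

Let $u=\mathbf 1_S/\sqrt s$. By regularity, the density of $\langle u,Y\rangle$ is at least $c$ on $[-1,0]$. Hence
$$C\,\mathrm{dist}(p,p^+)\ge\mathrm{TV}(p,p^+)\ge\mathbb P(-b<\langle u,Y\rangle\le0)\ge cb.$$
For either loss, no estimate is within less than half this distance of both $p$ and $p^+$. So the two error probabilities sum to at least $1-se^{-\epsilon n/6}$. ∎
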